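\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\bet}{{\bm \eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Energy Identity for Consensus\\on the Euclidean Center of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
Kraisler, Talebi, and Mesbahi: in Euclidean space, their protocol for
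the Riemannian Center of Mass (RCM) drives every agent to the average
of the data, exponentially fast and from any starting point. The idea
is to measure the error of the latent state with the inverse of the
graph Laplacian. Half of the squared error then decreases at a rate
equal to the squared disagreement plus the squared tracking variable,
and the theorem follows from this identity without any eigenvalue
computation. Finally, we show that completing one square yields the
optimal convergence rate on every connected graph.
\end{abstract}

\begin{IEEEkeywords}
\textit{Average Consensus, Gradient Tracking, Riemannian Center of
Mass, Lyapunov Functions}
\end{IEEEkeywords}

\section{Introduction}
Averaging over a network is a basic step in distributed estimation,
optimization, and control. When the data are rotations, or other points
on a manifold, the role of the average is played by the Riemannian
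Center of Mass (RCM) \cite{afsari}. Riemannian consensus protocols such
as \cite{tron} bring the agents to a common point, which in general
differs from the RCM.

Kraisler, Talebi, and Mesbahi \cite{ktm} address this issue on Lie
groups with a bi-invariant metric by coupling a consensus flow with
gradient tracking \cite{nedic}. Their main theorem \cite[Thm.~1]{ktm}
establishes global exponential convergence when the group is $\R^n$.
Its proof finds the nullspace of a nonsymmetric block matrix, locates
the other eigenvalues in the complex plane, computes left and right
null vectors, and evaluates the limit of the matrix exponential through
the Jordan form.

The Euclidean protocol is also the quadratic case of the continuous
gradient tracking studied earlier by Carnevale \textit{et al.}
\cite[Thm.~3.1]{carnevale}. Their result covers strongly convex costs
with Lipschitz gradients. It is obtained through a sequence of
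coordinate changes, a Lyapunov function for the linear part, and bounds
on the gradient terms. Another standard route is to diagonalize the
network matrix, treat the agreement mode separately, and apply a
stability test to the remaining modes; Tian, Chai, and Xu \cite{tian}
use such a decomposition to find exact worst-case rates in discrete
time.

In this paper, we prove \cite[Thm.~1]{ktm} in full by differentiating
one quadratic form. The argument needs 1)~no eigenvalues, eigenvectors,
or normal forms; 2)~no change of coordinates beyond subtracting the
limit; and 3)~no estimates of cross terms or tuning of constants. The
quadratic form itself is known. Kia, Cort\'es, and Mart\'inez
\cite[proof of Thm.~8]{kia} use it for a different,
proportional-integral protocol, where its derivative is only
semidefinite and LaSalle's principle gives asymptotic convergence. Our
observation is that, for the protocol of \cite{ktm}, its derivative is
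a negative \textit{definite} form that can be read off in one line.

We collect the required facts on the Laplacian in
\S\ref{sec:background} and recall the protocol in \S\ref{sec:algo}. The
proof is given in \S\ref{sec:results}, followed by an explicit rate.
Two examples in \S\ref{sec:examples} show that this rate is optimal,
and \S\ref{sec:conclusion} concludes.

\section{Problem Statement and Background}\label{sec:background}
Let $G=([N],E)$ be a connected undirected graph whose $i$-th agent
holds a point $z_i\in\R^n$. Communicating only with its neighbors
$j\sim i$, each agent is to find the RCM of these points, which in
$\R^n$ is $\bar z=\frac1N\sum_{i=1}^N z_i$.

\subsection{The Agreement Subspace}
Boldface letters denote stacked vectors
$\bu=(u_1,\dots,u_N)\in\R^{Nn}$, with the standard inner product and
norm. The \textit{agreement subspace} and its orthogonal complement are
\begin{align*}
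  \A&=\{\bu: u_1=\dots=u_N\},\\
  \A^\perp&=\{\bu: u_1+\dots+u_N=0\}.
\end{align*}

\subsection{The Graph Laplacian}
The \textit{Laplacian} acts on $\R^{Nn}$ by
$(\Lap\bu)_i=\sum_{j\sim i}(u_i-u_j)$.\footnote{This operator is
written $\Lap\otimes I_n$ in \cite[\S IV]{ktm}.} Grouping terms by
edges gives
\begin{equation*}
  \ip{\bu}{\Lap\bu'}=\sum_{\{i,j\}\in E}\ip{u_i-u_j}{u_i'-u_j'}.
\end{equation*}
Thus $\Lap$ is symmetric and positive semidefinite, vanishes on $\A$,
and takes values in $\A^\perp$. Since $G$ is connected,
$\ip{\bu}{\Lap\bu}=0$ only if $\bu\in\A$. The restriction of $\Lap$ to
$\A^\perp$ is therefore positive definite, and we denote its symmetric
positive definite inverse by $\K:\A^\perp\to\A^\perp$.

\section{The Algorithm and its Equilibrium}\label{sec:algo}
In $\R^n$, the protocol of \cite{ktm} takes the following form.

\begin{algo}\label{algo}
Given $\bz\in\R^{Nn}$, choose any $\bx(0)\in\R^{Nn}$, set $\bw(0)=0$,
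and let
\begin{equation}\label{eq:dyn}
  \dot\bx=-\Lap\bx-\bv,\qquad \dot\bw=\Lap\bv,
\end{equation}
where $\bv=\bx-\bz-\bw$.
\end{algo}

Here $x_i$ is the estimate held by agent $i$, $w_i$ is its latent
state, and $v_i$ is its tracking variable. The system is affine, so its
solutions exist for all time. The intended limit is
\begin{equation*}
  \bx^*:=(\bar z,\dots,\bar z)\in\A,\qquad
  \bw^*:=\bx^*-\bz\in\A^\perp.
\end{equation*}

\section{Main Results}\label{sec:results}
We begin with the convergence theorem of \cite{ktm}, and afterwards
make its constants explicit.

\begin{theorem}[Convergence in $\R^n$]\label{thm:main}
Let $G$ be connected. For all $\bz$ and $\bx(0)$, the trajectory of
Algorithm~\ref{algo} converges exponentially to $(\bx^*,\bw^*)$. In
particular, $x_i(t)\to\bar z$ and $w_i(t)\to\bar z-z_i$ for every $i$.
\end{theorem}

\begin{proof}
The errors $\bxi=\bx-\bx^*$ and $\bet=\bw-\bw^*$ satisfy
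\begin{equation}\label{eq:err}
  \dot\bxi=-\Lap\bxi-\bv,\qquad \dot\bet=\Lap\bv,\qquad \bv=\bxi-\bet.
\end{equation}
Both $\bet(0)=-\bw^*$ and $\dot\bet$ lie in $\A^\perp$, so
$(\bxi,\bet)$ stays in $\calS:=\R^{Nn}\times\A^\perp$. On this space,
define
\begin{align*}
  V&:=\|\bxi\|^2+\ip{\bet}{\K\bet},\\
  D&:=\ip{\bxi}{\Lap\bxi}+\|\bxi-\bet\|^2.
\end{align*}
Since $\Lap\K\bet=\bet$, we have the energy identity
\begin{equation}\label{eq:energy}
\begin{aligned}
  \tfrac12\dot V&=\ip{\bxi}{-\Lap\bxi-\bv}+\ip{\K\bet}{\Lap\bv}\\
  &=-\ip{\bxi}{\Lap\bxi}-\ip{\bxi-\bet}{\bv}=-D.
\end{aligned}
\end{equation}
The form $V$ is positive definite on $\calS$. So is $D$, because $D=0$
forces $\bxi\in\A$ and $\bxi=\bet\in\A^\perp$, whence $\bxi=\bet=0$.
Thus $D\ge\mu V$, where $\mu>0$ is the minimum of $D$ on the compact
set $\{V=1\}$. Now \eqref{eq:energy} gives $V(t)\le e^{-2\mu t}V(0)$,
which proves the claim since $\sqrt V$ is a norm on $\calS$.
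\end{proof}

\begin{remark}
The initialization is used only to ensure $\bet(0)\in\A^\perp$, so
$\sum_i w_i(0)=0$ suffices. The zero eigenvalue analyzed in \cite{ktm}
corresponds to the equilibria $\bxi=\bet\in\A$ of \eqref{eq:err}. These
meet $\calS$ only at the origin, which is why neither the multiplicity
of that eigenvalue nor its spectral projection has to be determined.
\end{remark}

\begin{remark}
There is a geometric reason for \eqref{eq:energy}. In the inner product
on $\calS$ defined by $V$, the gradient of $\frac12D$ is
$(\Lap\bxi+\bv,-\Lap\bv)$. Algorithm~\ref{algo} is therefore the
gradient flow of
\begin{equation*}
  \tfrac12D=\tfrac12\sum_{\{i,j\}\in E}\|x_i-x_j\|^2
  +\tfrac12\|\bx-\bz-\bw\|^2.
\end{equation*}
This cost vanishes exactly when $\bz=\bx-\bw$ is the orthogonal
decomposition of $\bz$ along $\A\oplus\A^\perp$.
\end{remark}

Eigenvalues enter only if one wants the value of $\mu$, which
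Theorem~\ref{thm:main} does not require. For $N\ge2$, let $\lambda_2$
and $\lambda_N$ be the least and greatest eigenvalues of $\Lap$ on
$\A^\perp$, and define $\theta>0$ by $\theta(1+\theta)=\lambda_2$.

\begin{proposition}[Explicit rate]\label{prop:rate}
Let $\mu^*=\min\{1,\theta^2\}$. Every trajectory of
Algorithm~\ref{algo} satisfies, for $t\ge0$,
\begin{multline*}
  \|\bx(t)-\bx^*\|^2+\lambda_N^{-1}\|\bw(t)-\bw^*\|^2\\
  \le e^{-2\mu^*t}\left(\|\bx(0)-\bx^*\|^2
  +\lambda_2^{-1}\|\bz-\bx^*\|^2\right).
\end{multline*}
\end{proposition}

\begin{proof}
Write $\bxi=\bxi_0+\bxi_1$ with $\bxi_0\in\A$ and $\bxi_1\in\A^\perp$.
Completing a square, we obtain
\begin{align*}
  D&\ge\|\bxi_0\|^2+\lambda_2\|\bxi_1\|^2+\|\bxi_1-\bet\|^2\\
   &=\|\bxi_0\|^2
     +\theta^2\left(\|\bxi_1\|^2+\lambda_2^{-1}\|\bet\|^2\right)\\
   &\qquad+(1+\theta)^{-1}\|(1+\theta)\bxi_1-\bet\|^2.
\end{align*}
Moreover,
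\begin{equation}\label{eq:K}
  \lambda_N^{-1}\|\bet\|^2\le\ip{\bet}{\K\bet}
  \le\lambda_2^{-1}\|\bet\|^2.
\end{equation}
Hence $D\ge\mu^*V$, and \eqref{eq:energy} yields
$V(t)\le e^{-2\mu^*t}V(0)$. Applying \eqref{eq:K} on both sides, with
$\bet(0)=\bz-\bx^*$, gives the stated bound.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, we exhibit two exact trajectories of
Algorithm~\ref{algo} on an arbitrary connected graph with $N\ge2$.
Their rates are $1$ and $\theta^2$, so the exponent $\mu^*$ in
Proposition~\ref{prop:rate} cannot be increased.

\subsection{Scenario 1 (Agents in Agreement)}
Take $\bz=0$ and $0\ne\bx(0)\in\A$. Then $\bx(t)=e^{-t}\bx(0)$ and
$\bw(t)=0$ solve \eqref{eq:dyn}.

\subsection{Scenario 2 (Slowest Disagreement)}
Choose $0\ne\bu\in\A^\perp$ with $\Lap\bu=\lambda_2\bu$, and take
$\bx(0)=\bu$ and $\bz=(1+\theta)\bu$. Then $\bx^*=0$, and the errors
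are
\begin{equation*}
  \bxi(t)=e^{-\theta^2t}\bu,\qquad \bet(t)=(1+\theta)\bxi(t).
\end{equation*}
Indeed, these functions have the correct initial values and give
$\bv=-\theta\bxi$. Therefore $-\Lap\bxi-\bv=-\theta^2\bxi$ and
$\Lap\bv=-\theta^2\bet$, as \eqref{eq:err} requires.

\section{Conclusions}\label{sec:conclusion}
We have derived the Euclidean convergence theorem of \cite{ktm} from a
single energy identity. The same identity gives the optimal rate, which
equals $1$ when $\lambda_2\ge2$ and is asymptotic to $\lambda_2^2$ as
$\lambda_2\to0$. The argument relies on the linear relation
$\bv=\bxi-\bet$, and we make no claim about convergence on curved Lie
groups, which \cite{ktm} leaves for future work.

\end{document}
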